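# Deciding Whether Optimally Synchronized Variable Distribution Reaches the Total Least Squares Solution Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Guo and Renaut proved that their parallel variable distribution method for total least squares (TLS) converges to a stationary point when the iterates are bounded and the singular values are distinct. We show that it is PSPACE-hard to decide whether this point is the TLS solution. The result concerns the optimal $p$-dimensional global update, run from the first coordinate vector in exact arithmetic with no stopping test. It holds for seven blocks without overlap, and for rational data which satisfy both hypotheses and have TLS condition number below 12. The construction also gives data of size polynomial in $N$ on which the iterates approach a saddle point geometrically for at least $4^N$ steps and then converge to the TLS solution.

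KEY WORDS: Total least squares, Variable distribution, Saddle points, PSPACE-hardness.

AMS(MOS) subject classification: 65F20, 68Q17, 90C26

## 1. Introduction

For an overdetermined system $Ax\approx b$, $A\in R^{m\times n}$, with errors in both $A$ and $b$, the total least squares (TLS) solution minimizes the Rayleigh quotient

$$\phi(x)=\frac{\|Ax-b\|^2}{1+\|x\|^2}.\tag{1.1}$$

Let $\sigma_i$ and $\sigma_i'$ be the singular values of $[A,b]$ and $A$, in decreasing order. If $\sigma_n'>\sigma_{n+1}$, the minimizer $x_{\rm TLS}$ exists and is unique [1], and $\sigma_1'/(\sigma_n'-\sigma_{n+1})$ serves as the condition number [2]. There is no other local minimizer. The remaining stationary points correspond to the larger singular values.

Guo and Renaut [3] applied the parallel variable distribution (PVD) of Ferris and Mangasarian [4] to (1.1). The unknowns are split into $p$ blocks. In the variant PVDTLS-$S_p$, which performed best in their experiments, an iteration consists of the local problems and the global update

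$$d_i=\operatorname{argmin}\{\phi(x^{(k)}+d): d\text{ supported in block }i\},\qquad i=1,\dots,p,\tag{1.2}$$

$$x^{(k+1)}=\operatorname{argmin}\Big\{\phi(x): x=x^{(k)}+\sum_i\gamma_id_i,\ \gamma\in R^p\Big\}.\tag{1.3}$$

By Theorem 3.3 of [3], the iterates converge to a stationary point if they are bounded and the $\sigma_i$ are distinct. Its authors note that the limit could be a saddle point, although none occurred in their tests. It is natural to try to complete the theorem with a criterion for the limit to be $x_{\rm TLS}$.

For several related methods the answer is simple. Gradient and block coordinate descent with small fixed steps avoid strict saddle points from almost every start [5]. This extends to gradient descent with a modified backtracking search or with certain prescribed step schedules [6, 7]. These results do not cover weights chosen by (1.3). In the other direction, PSPACE-hardness is known for predicting the path of the simplex method [8], the local optimum found by the $k$-means method [9], and the behavior of online gradient descent on repeated data [10]. We know of no such result for the minimization of a Rayleigh quotient.

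Here we prove that no polynomial time criterion completes the theorem of [3], unless P = PSPACE. From a quantified Boolean formula we compute a well-conditioned rational TLS problem with $p=7$. The exact iteration (1.2)–(1.3), started at or very near the first coordinate vector, converges to $x_{\rm TLS}$ if the formula is true and to a saddle point if it is false.

The construction uses the fact that (1.3) gives one weight to all variables of a block. A few relatively large variables can therefore dictate the weights applied to the rest. We make them zigzag, as in Akaike's analysis of steepest descent [11], with one weight negative. That prescribed negative steps can produce convergence to a saddle point is known in min-max optimization [12]. The discrete part of the argument combines Barrington's commutator method [13], its use for PSPACE by Cai and Furst [14], counting with cycles of prime lengths [15, 16], and Chinese remaindering in logarithmic depth [17].

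Section 2 gives the construction and Section 3 analyzes the iteration. The complexity bounds are derived in Section 4, and conclusions follow in Section 5. Throughout, $C$ denotes an absolute constant, $\hat u=u/\|u\|$, and $u(i)$ is the $i$th entry of $u$.

## 2. Construction

Blocks 1–3 will generate a long sequence of moves in a sliding puzzle, and block 4 will carry them out. Blocks 5–7 will conceal a direction of negative curvature until a token in the puzzle reaches a given cell.

### 2.1. Development

The puzzle has cells $0,\dots,7$, with corresponding coordinate vectors $a_0,\dots,a_7\in R^8$. A *walk* is a sequence of cells with $\pi(0)=0$ and $\pi(k+1)\ne\pi(k)$. It describes the position of the empty cell. A token starts in cell 1. Between times $k$ and $k+1$ it moves to $\pi(k)$ if it is in $\pi(k+1)$, and otherwise it stays where it is. Let $k^*\le\infty$ be the first time at which it is in cell 7.

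Let $\Psi=\exists X_1\forall X_2\cdots\forall X_N\,\psi(X)$, where $N$ is even and $\psi$ is in conjunctive normal form. Deciding whether $\Psi$ is true is PSPACE-complete [15].

**Lemma 2.1.** *There are sequences $\chi^i_k\in\{0,a_0,\dots,a_7\}$ of periods $2l_i$, $i=1,\dots,2N+1$, such that $\sum_i\chi_k^i=a_{\pi(k)}$ for a walk $\pi$ with*

$$k^*=\infty\ \text{ if }\Psi\text{ is false},\qquad 4^N\le k^*\le l_14^{N+1}\ \text{ if }\Psi\text{ is true}.$$

*One full period of each sequence can be computed from $\Psi$ in polynomial time.*

**Proof:** Permutations are composed from left to right. Every element of the alternating groups $\mathrm{Alt}(5)$ and $\mathrm{Alt}(6)$ is a commutator in that group [18]. Given a NAND formula $F$ and elements $g_0,g_1$ of one of these groups, we define a list $W(F;g_0,g_1)$ of permutations. Each entry depends on one leaf of $F$, and the product is $g_0$ if $F$ is false and $g_1$ if it is true. For a leaf the list has one entry. For $F=\mathrm{NAND}(F',F'')$, fix $g,h$ with $g_1^{-1}g_0=ghg^{-1}h^{-1}$ and take

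$$W(F';g_1,g_1g)\;W(F'';1,h)\;W(F';1,g^{-1})\;W(F'';1,h^{-1}).\tag{2.1}$$

A formula of depth $d$ gives at most $4^d$ entries.

The value of $\Psi$ is that of the complete NAND tree of depth $N$ with leaves $\psi(X)$. Apply (2.1) to this tree in $\mathrm{Alt}(5)$, with $g_0=1$ and $g_1=(1\,2\,3)$, and call the entries $\alpha_0,\dots,\alpha_{4^N-1}$. Let $q_1,\dots,q_{2N+1}$ be the first primes and $q$ their product. Put $\alpha_{4^N}=(2\,6\,3)$ and $\alpha_j=1$ for $4^N<j<q$, and extend with period $q$. If $\Psi$ is false, no product $\alpha_0\cdots\alpha_j$ maps 1 to 6. If $\Psi$ is true, this first happens at $j=4^N$.

The following three steps compute $\alpha_j$ from the bits $[j\equiv r\bmod q_i]$. They give a circuit of logarithmic depth, constructible in polynomial time.

1. For each $i$, look up the integer in $[0,q)$ congruent to $j$ modulo $q_i$ and to 0 modulo the other primes. Sum these integers by carry-save addition. Subtract $0,q,\dots,2Nq$ in parallel and select the result in $[0,q)$, which is $j\bmod q$.
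2. If this number is at least $4^N$, a comparison determines $\alpha_j$. Otherwise its base 4 digits select one of the four factors of (2.1) at each level. Each digit acts on the pair $(g_0,g_1)$ by a fixed map of a finite set. Compose these maps in a balanced tree.
3. The parities of the digits give the leaf $X$. Evaluate $\psi(X)$ and select the corresponding member of the final pair.

Thus for each $g\in\mathrm{Alt}(6)$ the condition $\alpha_j=g$ is expressed by a NAND formula $F_g$ of logarithmic depth. Concatenate the lists $W(F_g;1,g)$. The result has polynomial length and product $\alpha_j$, and each position in it depends on only one residue $j\bmod q_i$.

Write each entry as exactly four transpositions of $\{1,\dots,6\}$, and append $(6\,7)$ twice. This gives *round* $j$, a list of $\nu$ transpositions, where $\nu$ is even and independent of $j$. Perform each transposition $(c\,c')$ by the moves $0\to c\to c'\to0$ of the empty cell, and let $\pi$ run through rounds $0,1,2,\dots$. The token visits cell 7 in round $j$ exactly when $\alpha_0\cdots\alpha_j$ maps 1 to 6.

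Finally, assign each of the $\nu$ positions in a round to a prime whose residue determines it. Let $\chi^i_k=a_{\pi(k)}$ at the times belonging to positions assigned to $q_i$, and $\chi_k^i=0$ otherwise. This sequence has period $2l_i=3\nu q_i$. A round has length $3\nu=l_1$, which gives the bounds on $k^*$. $\square$

### 2.2. Global Update

We next give a convex quadratic in six variables, the *driver*, which will dictate the weights. For $\vartheta\in[\frac12,\frac35]$ put

$$P=\begin{bmatrix}12&0&-16\\0&12&1\\-16&1&86\end{bmatrix},\quad Q=\begin{bmatrix}1&1&0\\1&63&1\\0&1&1\end{bmatrix},\quad B=\begin{bmatrix}0&-6&2\\0&0&1\\1&70&0\end{bmatrix},\quad G=\begin{bmatrix}P&-\vartheta B\\-\vartheta B^T&Q\end{bmatrix}.$$

Its three blocks are the coordinate pairs $\{i,i+3\}$. For the objective $u^TGu$, the local directions are the columns of a matrix $D(u)$, the $i$th being $-G_{ii}^{-1}(Gu)_i$ in block $i$. When none vanishes, the optimal weights and the next iterate are

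$$\gamma(u)=-(D^TGD)^{-1}D^TGu,\qquad \Theta(u)=u+D\gamma(u).$$

Let $s=(1,0,1)^T$ and $t=(0,1,1)^T$. Put $c_k=(s,\vartheta t)$ for even $k$ and $c_k=(\vartheta s,t)$ for odd $k$.

**Lemma 2.2.** *The matrix $G$ is positive definite, $\Theta(c_k)=\vartheta c_{k+1}$, and*

$$\gamma(c_0)=(-3,\ 0,\ \tfrac{43}{35}),\qquad\gamma(c_1)=(0,\ \tfrac{63}{64},\ \tfrac12).\tag{2.2}$$

*Moreover, suppose that*

$$\|\hat u_0-\hat c_0\|+\sum_{j<k}\frac{\|u_{j+1}-\Theta(u_j)\|}{\|u_j\|}\le\delta,$$

*where $\delta$ is below a suitable absolute constant. Then $\|\hat u_j-\hat c_j\|\le C\delta$ for $j\le k$, and $\|u_{j+1}\|/\|u_j\|$ is within $C\delta$ of $\vartheta$ for $j<k$.*

**Proof:** The matrices $P$ and $Q$ are positive definite, and

$$Ps=Bt=(-4,1,70)^T,\qquad Qt=B^Ts=(1,64,2)^T,\qquad\operatorname{tr}(P^{-1}BQ^{-1}B^T)=\tfrac{70463}{47275}<\tfrac32.$$

The matrix in the trace fixes $s$ and has nonnegative eigenvalues. Its eigenvalues are therefore 1 and two numbers below $\frac12$. In particular $G$ is positive definite.

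We have $Gc_0=(1-\vartheta^2)(Ps,0)$ and $Gc_1=(1-\vartheta^2)(0,Qt)$. Hence $D(c_0)$ spans the first three coordinates and $D(c_1)$ the last three. Minimization along these subspaces is given by the linear maps

$$E_0(u',u'')=(\vartheta P^{-1}Bu'',u''),\qquad E_1(u',u'')=(u',\vartheta Q^{-1}B^Tu').$$

Thus $\Theta(c_k)=\vartheta c_{k+1}$. The weights are $P_{ii}s(i)/(Ps)(i)$ and $Q_{ii}t(i)/(Qt)(i)$, which gives (2.2).

For stability, let $(g_i,g_i')$ be block $i$ of $Gu$. Near the ray through $c_k$, define the *slope* of this block to be

$$\sqrt{P_{ii}/Q_{ii}}\;g_i'/g_i\quad(k\text{ even}),\qquad-\sqrt{Q_{ii}/P_{ii}}\;g_i/g_i'\quad(k\text{ odd}).$$

Optimality of the weights gives $(Gu)_i^TG_{ii}^{-1}(G\Theta(u))_i=0$. Since $G_{ii}=\operatorname{diag}(P_{ii},Q_{ii})$, this says that $\Theta$ preserves the slopes. The slopes are smooth functions of $\hat u$ and vanish at $\hat c_k$. They therefore remain at most $C\delta$ in modulus while $\hat u_j$ stays in a fixed small neighborhood of $\hat c_j$.

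The range of $D(u)$ depends only on the slopes, so in that neighborhood

$$\|u_{j+1}-E_{j\bmod2}u_j\|\le C\delta\|u_j\|.$$

Now $E_1E_0$ has the simple eigenvalue $\vartheta^2$, with eigenvector $c_0$, and its other eigenvalues lie in $[0,\vartheta^2/2)$. Its action on directions is a contraction near $\hat c_0$ in a suitable norm, uniformly in $\vartheta$. By induction the directions stay within $C\delta$ of $\hat c_j$ and do not leave the neighborhood. The last assertion follows from $\|c_0\|=\|c_1\|$. $\square$

Suppose that much smaller variables, called *passengers*, are placed in the first two blocks of a driver. If their quadratic has matrix $\mathsf K$, with diagonal part $\Delta$, the weights (2.2) act on them by $\frac12M_k$, where

$$M_k=2(I-\Gamma_k\Delta^{-1}\mathsf K),\qquad\Gamma_k=\begin{cases}\operatorname{diag}(-3I,\,0)&k\text{ even},\\ \operatorname{diag}(0,\,\frac{63}{64}I)&k\text{ odd}.\end{cases}$$

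We use two choices of $\mathsf K$, namely

$$K=\begin{bmatrix}12I&\Pi-16I\\ \Pi^T-16I&\frac{63}4I\end{bmatrix},\qquad K_0=\begin{bmatrix}5&6\\6&5\end{bmatrix},$$

where $\Pi$ is the direct sum of cyclic permutation matrices of orders $l_i$.

**Lemma 2.3.** *For both choices, any product of $j$ consecutive matrices $M_k$ has norm at most $C(j+1)$. For $\mathsf K=K$, the recursion $\bar y_{k+1}=M_k\bar y_k$ has a solution such that every sum of vector sequences of periods $2l_i$ equals $L\bar y_k$ for some matrix $L$. We have $\|\bar y_k\|\le C\sum l_i$, and also $\|L\|\le C\sum l_i$ if the summands have norm at most 3.*

**Proof:** A singular value decomposition of the off-diagonal block reduces the first claim to $\mathsf K=\begin{bmatrix}k_1&c\\c&k_2\end{bmatrix}$. In that case

$$\det(M_1M_0)=1,\qquad\operatorname{tr}(M_1M_0)=\frac1{16}\Big(257-\frac{189c^2}{k_1k_2}\Big).$$

For $K$ we have $k_1k_2=189$ and $15\le c\le17$. For $K_0$ the trace is $-379/400$. In both cases the trace lies in $[-2,2]$, so the eigenvalues have modulus one and the powers grow at most linearly.

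Let $w$ have one entry 1 in each cycle of $\Pi$ and zeros elsewhere. Substitution shows that

$$\bar y_{2j}=(\Pi^jw,\ \Pi^jw),\qquad\bar y_{2j+1}=(\tfrac12\Pi^{j+1}w,\ 2\Pi^jw)$$

is a solution. Restricted to the $i$th cycle it has period $2l_i$, and its values are the columns of $\begin{bmatrix}I&\Pi/2\\I&2I\end{bmatrix}$. This matrix has an inverse of norm at most $C$, because $2I-\Pi/2$ does. We may therefore prescribe $L$ on these columns, separately for each cycle. $\square$

For the walk of Lemma 2.1 define

$$\bar h_k=\sum_{j\ge0}2^{-j-1}\big(a_{\pi(k+j)}-a_{\pi(k+j+1)}\big).$$

This is again a sum of sequences of periods $2l_i$. Lemma 2.3 gives a matrix $L$ and a vector $\ell$ with

$$L\bar y_k=\bar h_k,\qquad\ell^T\bar y_k=a_7^T(\bar h_k-a_{\pi(k)}),\qquad\bar h_{k+1}-2\bar h_k=a_{\pi(k+1)}-a_{\pi(k)}.\tag{2.3}$$

### 2.3. The TLS Problem

There are $n=22+2\sum l_i$ variables, written $e=(u,y,\xi,v,z)$ and distributed as follows.

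| Blocks | Variables |
|---|---|
| 1, 2, 3 | A driver $u\in R^6$, with the two halves of the passenger $y$ in blocks 1 and 2 |
| 4 | $\xi\in R^8$ |
| 5, 6, 7 | A driver $v\in R^6$, with the two entries of the passenger $z\in R^2$ in blocks 5 and 6 |

Set

$$T=\max(n,\,l_14^{N+1},\,T_0),\quad\tau=1+\frac1T,\quad\vartheta=\frac{\tau^5}2,\quad\epsilon=T^{-C_0},\quad\kappa=\epsilon^8,\quad\eta=\epsilon^{42}.$$

From now on, **$O(X)$ denotes a quantity of norm at most $T^CX$**, where $C$ does not depend on $C_0$ or on the iteration number. The integer $C_0$ is chosen larger than the finitely many such exponents below, and then the integer $T_0$ is chosen sufficiently large. Both are absolute constants. We write $o(1)$ for a quantity tending to zero uniformly as $T\to\infty$. Note that $\|L\|$, $\|\ell\|$ and $\sum_j(j+1)\tau^{-j}$ are $O(1)$.

With $\mathbf 1=(1,1)^T$, define the symmetric matrix $H$ by

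$$e^THe=u^TGu+y^TKy+\|\xi\|^2+v^TGv+z^TK_0z-2\kappa\,\xi^TLy-2\kappa(\mathbf 1^Tz)(a_7^T\xi-\kappa\,\ell^Ty).$$

Its seven diagonal blocks are diagonal matrices with entries in $[1,86]$. Let $S_0$ be diagonal, with entries 1 on $z$ and $\frac14$ elsewhere. Let $S$ be any diagonal matrix between $S_0$ and $(1+2/T)S_0$. Let $x^\circ$ be the coordinate vector of the variable $z(1)$, and put

$$e^\circ=\eta\big(\epsilon^{-8}c_0,\ \bar y_0,\ \kappa(\bar h_0-a_0-\epsilon^3a_1),\ \kappa^2\epsilon^4c_0,\ 0\big),\qquad x^*=x^\circ-S^{-1}e^\circ.\tag{2.4}$$

The data are any $A,b$ with

$$[A,b]^T[A,b]=\tfrac32I+[I,x^*]^TSHS\,[I,x^*].\tag{2.5}$$

Equivalently,

$$\phi(x)=\frac32+\frac{e^THe}{1+\|x\|^2},\qquad e=S(x-x^*).\tag{2.6}$$

**Lemma 2.4.** *The right side of (2.5) is positive definite, and*

$$\sigma_1'^2=\tfrac{25}2+o(1),\qquad\sigma_n'^2=\tfrac12+o(1),\qquad\sigma_{n+1}^2=9-\tfrac12\sqrt{313}+o(1)\approx0.154.$$

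*The condition number is below 12, and $x^*$ is a nondegenerate saddle point with $\phi(x^*)=\frac32>9\phi(x_{\rm TLS})$. There is a fixed point $\tilde x$ of the coordinate plane of $z$ with $\phi(\tilde x)=\sigma_{n+1}^2+o(1)$.*

**Proof:** Replacing $\kappa$ by 0, $S$ by $S_0$ and $x^*$ by $x^\circ$ changes (2.5) by $o(1)$ in norm. The result is a direct sum. On $z$ and the last coordinate it equals

$$\tfrac32I+\begin{bmatrix}5&6&5\\6&5&6\\5&6&5\end{bmatrix},$$

with eigenvalues $\frac32$ and $9\pm\frac12\sqrt{313}$. The lowest eigenvector has nonzero last entry, and it defines $\tilde x$. The leading $2\times2$ block has eigenvalues $\frac12$ and $\frac{25}2$. The spectra of $G$ and $K$ lie in $[-5,150]$, so the remaining summand has its spectrum in $(1,11)$. This proves the estimates, and the condition number tends to a value near $11.24$.

For $\kappa=0$, $H$ is uniformly positive definite on $u,\xi,v$ together with the first halves of $y$ and $z$. The Schur complement is uniformly negative definite, since $\frac{63}4-\frac{15^2}{12}<0$ and $5-\frac{36}5<0$. Both properties persist for the actual $\kappa$. Hence $H$ is nonsingular and indefinite, and (2.6) shows that $x^*$ is a nondegenerate saddle point. $\square$

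## 3. Convergence analysis

The subproblems (1.2) and (1.3) ask for global minimizers of a nonconvex function. The next lemma compares them with those of the quadratic $e^THe$. We regard $\phi$ as a function of $e$, which does not affect the iteration because $S$ is diagonal.

**Lemma 3.1.** *Let $d^THd\ge c\|d\|^2$ on a subspace $\mathcal W$, where $c>0$ is an absolute constant. If $\|e\|$ is below a suitable absolute constant, then $\phi$ has a unique minimizer $e^+$ on $e+\mathcal W$, and*

$$\|e^+\|\le C\|e\|,\qquad|d^THe^+|\le C\|e\|^2\|d\|\quad(d\in\mathcal W).$$

**Proof:** Let $J(e)=1+\|x^*+S^{-1}e\|^2$. If $d\in\mathcal W$ and $\phi(e+d)\le\phi(e)$, then (2.6) gives

$$c\|d\|^2-C\|e\|\|d\|-C\|e\|^2\le(e+d)^TH(e+d)\le C\|e\|^2(1+\|d\|^2).$$

Thus $\|d\|\le C\|e\|$. A minimizer $e^+$ therefore exists, and $\mu=\phi(e^+)-\frac32$ satisfies $|\mu|\le C\|e\|^2$. On $e+\mathcal W$ the quadratic $e'\mapsto e'^THe'-\mu J(e')$ is nonnegative and strictly convex, and it vanishes exactly at the minimizers. Hence $e^+$ is unique and $2d^THe^+=\mu\,d^T\nabla J(e^+)$. $\square$

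### 3.1. Convergence Proof

**Theorem 3.2.** *Apply (1.2)–(1.3) to the problem of Section 2.3, with $\|x^{(0)}-x^\circ\|\le\epsilon^{70}$. Then every subproblem has a unique minimizing point, and:*

1. *$\|x^{(k)}-x^*\|\le\epsilon(3/5)^k$ for every integer $k\le k^*$. In particular $x^{(k)}\to x^*$ if $k^*=\infty$.*
2. *If $k^*<\infty$, then $\phi(x^{(k^*+1)})<\frac15$ and $x^{(k)}\to x_{\rm TLS}$.*

**Proof:** Introduce scaled variables by

$$S(x^{(k)}-x^*)=\eta2^{-k}\big(u_k,\ y_k,\ \kappa\xi_k,\ \kappa^2v_k,\ \kappa^2z_k\big).$$

The scale factor is constant within each block, and we scale $He$ and the directions $d_i$ in the same way. The five parts of $He$ then become

$$Gu,\qquad Ky-f,\qquad-r,\qquad Gv,\qquad K_0z-\omega\mathbf 1,$$

where

$$f=\kappa^2L^T\xi-\kappa^4(\mathbf 1^Tz)\ell,\qquad h=Ly+\kappa^2(\mathbf 1^Tz)a_7,\qquad r=h-\xi,\qquad\omega=a_7^T\xi-\ell^Ty.$$

A superscript $+$ denotes the value after the step from time $j$, in the units of time $j$. For example, $y_{j+1}=2y^+$.

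Put $\beta_j=\min(\tau^j,\epsilon^6\tau^{3j})$. We prove by induction that, for $j<k^*$,

$$\begin{gathered}\|\hat u_j-\hat c_j\|,\ \|\hat v_j-\hat c_j\|\le1/T,\qquad\epsilon^8\|u_j\|,\ \epsilon^{-4}\|v_j\|\in[\tau^{4j},2\tau^{6j}],\\ \|y_j\|+\|\xi_j\|\le\epsilon^{-1}\tau^j,\qquad\|z_j\|+|\omega_j|\le\epsilon^{-1}\beta_j.\end{gathered}\tag{3.1}$$

At time 0 the scaled variables are those of (2.4) up to $O(\epsilon^{12})$. Thus (3.1) holds, $r_0=a_0+\epsilon^3a_1+O(\epsilon^{12})$, and $z_0,\omega_0=O(\epsilon^{12})$. Now let $k<k^*$ and assume (3.1) at times $0,\dots,k$. Unless stated otherwise, $j$ is any of these times.

**1. The subproblems.** The unscaled error satisfies

$$\|e\|=O\big(\epsilon^{34}(\tau^6/2)^j\big).\tag{3.2}$$

The smallest scale factor is $\epsilon^{58}2^{-j}$, and $\tau^{12}<2$. A term of size $C\|e\|^2$ is therefore $O(\epsilon^{10})$ after scaling. By Lemma 3.1, each local problem has a unique solution, and in scaled variables

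$$d_i=-H_{ii}^{-1}(He)_i+O(\epsilon^{10}).\tag{3.3}$$

We treat the groups of blocks 1–3 and 5–7 together, using the following notation.

| Group | $U$ | $Y$ | $F$ | Bound on $Y/U$ |
|---|---|---|---|---|
| 1–3 | $\lVert u_j\rVert$ | $\epsilon^{-1}\tau^j$ | $\lVert f^+\rVert$ | $\epsilon^7\tau^{-3j}$ |
| 5–7 | $\lVert v_j\rVert$ | $\epsilon^{-1}\beta_j$ | $\lvert\omega^+\rvert$ | $\epsilon\tau^{-j}$ |

In either group $Y\ge\epsilon^5$. The driver part of $d_i$ is the corresponding column of $D(u_j)$ or $D(v_j)$, up to $O(\epsilon^{10})$, and has length between $U/C$ and $CU$. The passenger part is $O(Y)$.

The normalized nonzero directions are thus orthonormal vectors within $O(\epsilon)$ of the coordinate subspace of $(u,\xi,v)$. On that subspace $H$ restricts to $\operatorname{diag}(G,I,G)$, which is uniformly positive definite. Hence Lemma 3.1 applies to the global update as well. It gives a unique new iterate, with

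$$d_i^T(He^+)=O(\epsilon^{10}\|d_i\|).\tag{3.4}$$

**2. The weights.** Let $\gamma\in R^3$ be the weights of the first group and let $D=D(u_j)$. Then

$$u^+=u_j+D\gamma+O(\epsilon^{10}\|\gamma\|),\qquad y^+=O\big(Y(1+\|\gamma\|)\big).$$

In (3.4), $f^+$ is multiplied only by the passenger part of $d_i$. Therefore

$$D^TG(u_j+D\gamma)=O\big(UY(1+\|\gamma\|)+YF\big).$$

The smallest eigenvalue of $D^TGD$ is at least $U^2/C$, and $Y/U\le\epsilon$. It follows that

$$\gamma-\gamma(u_j),\ \ \frac{u^+-\Theta(u_j)}U\ =\ O\Big(\frac YU\Big(1+\frac FU\Big)\Big),\qquad y^+=O(Y+\epsilon^2F).\tag{3.5}$$

The same argument proves (3.5) for the second group, with $v,z$ in place of $u,y$.

For block 4, let $\mathcal P(d)$ be the orthogonal projector onto $d^\perp$, with $\mathcal P(0)=I$. We have $r^+=r_j+h^+-h_j-\gamma_4d_4$. Equations (3.3) and (3.4) give

$$d_4=r_j+O(\epsilon^{10}),\qquad r^+=\mathcal P(d_4)(h^+-h_j)+O(\epsilon^{10}).\tag{3.6}$$

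This holds however small $d_4$ may be.

Let $\Xi=\|y^+\|+\|\xi^+\|+\|z^+\|$. In both groups $F=O(\Xi)$, so $y^+$ and $z^+$ are $O(\epsilon^{-1}\tau^j+\epsilon^2\Xi)$. The same bound holds for $h^+$, and by (3.6) for $\xi^+=h^+-r^+$. Hence $\Xi=O(\epsilon^{-1}\tau^j)$, and consequently

$$f_j,\ \ h_j-Ly_j\ =\ O(\epsilon^{15}\tau^j)\qquad(j\le k+1).\tag{3.7}$$

**3. The sequence of moves.** By (3.5) and (3.7), the relative error in the step of the first driver is $O(\epsilon^7\tau^{-3j})$. These errors sum to $O(\epsilon^7)$. Lemma 2.2, applied to $2^{-j}u_j$, shows that the directions are within $O(\epsilon^7)$ of $\hat c_j$ up to time $k+1$, and that

$$\|u_{j+1}\|/\|u_j\|=\tau^5+O(\epsilon^7)\in[\tau^4,\tau^6].$$

Thus $u_{k+1}$ satisfies (3.1), and the weights agree with (2.2) up to $O(\epsilon^7)$. By (3.3),

$$y_{j+1}=M_jy_j+O(\epsilon^6\tau^j).$$

Summing the errors with Lemma 2.3, and using (3.7), we obtain

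$$y_j=\bar y_j+O(\epsilon^6\tau^j),\qquad h_j=\bar h_j+O(\epsilon^6\tau^j)\qquad(j\le k+1).\tag{3.8}$$

**4. The token.** From (2.3), (3.6) and (3.8),

$$r_{j+1}=\mathcal P(d_4)\big(a_{\pi(j+1)}-a_{\pi(j)}\big)+O(\epsilon^6\tau^j).\tag{3.9}$$

In particular $y_j,r_j,\xi_j,\omega_j$ are all $O(\tau^j)$ for $j\le k+1$. So $y_{k+1}$ and $\xi_{k+1}$ satisfy (3.1).

For $i\ne i'$ and small $\zeta$, expanding the projector gives

$$\mathcal P(a_i+\zeta)(a_{i'}-a_i)=a_{i'}+\zeta-\big(\zeta(i)+\zeta(i')\big)a_i+O(\|\zeta\|^2).$$

Put $\zeta_j=r_j-a_{\pi(j)}$. While $\zeta_j$ is small, (3.9) becomes

$$\zeta_{j+1}=R_j\zeta_j+O\big(\|\zeta_j\|^2+\epsilon^6\tau^j\big),\tag{3.10}$$

where $R_j$ replaces entry $\pi(j)$ by the negative of entry $\pi(j+1)$ and leaves the others unchanged. The map $R_j$ does not increase the maximum norm.

Define $\bar\zeta_0=a_1$ and $\bar\zeta_{j+1}=R_j\bar\zeta_j$. This recursion performs the moves of the puzzle: apart from entry $\pi(j)$, the only nonzero entry of $\bar\zeta_j$ is $\pm1$, in the cell of the token. Entry 7 first becomes nonzero when the token moves there. Thus $\bar\zeta_j(7)=0$ for $j<k^*$, and $\bar\zeta_{k^*}(7)=\pm1$ if $k^*<\infty$.

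Consider the times $j\le k+1$ with $\tau^j\le\epsilon^{-3}$. They satisfy $j\le T^2$, because $\tau^{T^2}\ge2^T>\epsilon^{-3}$. If all earlier $\zeta$ have maximum norm at most $\epsilon^2$, summing (3.10) gives $\zeta_j=O(\epsilon^3)$. By induction this holds at all these times. Summing (3.10) again gives $\zeta_j=\epsilon^3\bar\zeta_j+O(\epsilon^6\tau^j)$. By (2.3) and (3.8),

$$\omega_j=a_7^T(h_j-r_j)-\ell^Ty_j=-\epsilon^3\bar\zeta_j(7)+O(\epsilon^6\tau^j).\tag{3.11}$$

At times with $\tau^j>\epsilon^{-3}$ we have $\beta_j=\tau^j$, and the earlier bound $\omega_j=O(\tau^j)$ suffices. In both cases,

$$\omega_j=O(\beta_j)\qquad(j\le k+1,\ j<k^*).\tag{3.12}$$

**5. The second group.** Suppose $k+1<k^*$. By (3.12), $F/U=O(1)$ in the second group. The relative errors in (3.5) are then $O(\epsilon\tau^{-j})$, and they sum to $O(\epsilon)$. As in Step 3, Lemma 2.2 shows that $v_{k+1}$ satisfies (3.1) and that the weights agree with (2.2) up to $O(\epsilon)$. Hence, with $\mathsf K=K_0$,

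$$z_{j+1}=M_jz_j+O\big(\epsilon\|z_j\|+|\omega_j|+\epsilon^{10}\big)=M_jz_j+O(\beta_j).$$

Since $\beta_{j+1}\ge\tau\beta_j$, Lemma 2.3 gives $z_{k+1}=O(\beta_{k+1})$. Together with (3.12), this completes the induction. Statement 1 follows from (3.2), with Lemma 3.1 covering the step to time $k^*$.

**6. Arrival of the token.** Suppose $k+1=k^*<\infty$. Then $k^*\le T$, so $\tau^{k^*}<3$ and (3.11) gives $\omega_{k^*}=\pm\epsilon^3+O(\epsilon^6)$. In the last step the second group has $F/U=O(\epsilon^{-1})$ and $Y/U\le\epsilon$. By (3.5),

$$v_{k^*}=O(\epsilon^4),\qquad z_{k^*}=O(\epsilon^5).$$

Lemma 3.1 still applies to the local problems at time $k^*$, so (3.3) holds. In blocks 5 and 6 it is now dominated by $\omega_{k^*}$. Thus $d_5$ and $d_6$ make angles $O(\epsilon)$ with the axes of $z(1)$ and $z(2)$. Since $x^{(k^*)}=x^\circ+o(1)$, the search space of (1.3) passes within $o(1)$ of the point $\tilde x$ of Lemma 2.4. It therefore contains a point with $\phi<\frac15$.

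For $\mu\le\frac15<\sigma_n'^2$, the function $\|Ax-b\|^2-\mu(1+\|x\|^2)$ is a strictly convex quadratic. Hence $\{\phi\le\frac15\}$ is compact, and this subproblem and all later ones have unique minimizing points in that set.

For every $d$ supported in one block we have $\phi(x^{(j+1)})\le\phi(x^{(j)}+d)$. Passing to the limit shows, as in [3], that every accumulation point minimizes $\phi$ along each block and so is stationary. Since $\sigma_n^2\ge\sigma_n'^2>\frac15$, the only stationary point with $\phi\le\frac15$ is $x_{\rm TLS}$. This proves Statement 2. $\square$

## 4. Computational Considerations

It remains to produce rational data which also satisfy the spectral hypothesis of [3].

**Lemma 4.1.** *An admissible $S$, and rational $A,b$ satisfying (2.5) with distinct singular values, can be computed from $\Psi$ in polynomial time.*

**Proof:** Both $n$ and $\log T$ are polynomial in the length of $\Psi$. The periodic summands of $\bar h_k$ are found by summing geometric series, and $L$ and $\ell$ by solving rational linear systems of order at most $n$. Hence $H$ and $e^\circ$ are computable in polynomial time.

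Order the variables with the second halves of $y$ and $z$ last. By the proof of Lemma 2.4, all leading principal minors of $H$ are then nonzero. Let $S=S_0\operatorname{diag}(\rho^n,\rho^{n-1},\dots,\rho)$. The discriminant of the characteristic polynomial of the right side of (2.5) is a polynomial in $\rho$ of degree at most $2n^2(n+1)$. We show that it is not identically zero.

As $\rho\to\infty$, the leading principal minor of order $j$ dominates all other minors of that order of $SHS$. The $j$th singular value of $SHS$ therefore has exact order $\rho^{2(n-j+1)}$. After subtracting $\frac32$, the eigenvalues of the right side of (2.5) are zero and those of $W^{1/2}SHSW^{1/2}$, where $W=I+x^*x^{*T}$. Both $W$ and $W^{-1}$ stay bounded, so these eigenvalues are distinct for large $\rho$.

Testing $2n^2(n+1)+1$ equally spaced values of $\rho$ in $[1,1+1/(nT)]$ now finds an admissible $S$ with nonzero discriminant.

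Finally, rational Gaussian elimination writes the positive definite matrix (2.5) as $\sum_i\delta_iw_iw_i^T$, with rational vectors $w_i$ and positive rationals $\delta_i$. A positive rational $\alpha/\beta=\alpha\beta/\beta^2$ is a sum of polynomially many rational squares, because each power of two in the binary expansion of $\alpha\beta$ is a square or twice a square. The corresponding multiples of the $w_i^T$ are the rows of $[A,b]$. $\square$

**Theorem 4.2.** *Given rational $A,b$ and a partition into seven blocks, it is PSPACE-hard, under polynomial time many-one reductions, to decide whether the exact iteration (1.2)–(1.3) with $x^{(0)}=(1,0,\dots,0)^T$ converges to $x_{\rm TLS}$. This remains true under all of the following promises.*

1. *The singular values of $[A,b]$ are distinct, $\sigma_n'>\sigma_{n+1}$, and the condition number is below 12.*
2. *Every subproblem has a unique minimizing point, and the iterates converge.*
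3. *The limit is $x_{\rm TLS}$ or a nondegenerate saddle point with $\phi>9\phi(x_{\rm TLS})$.*
4. *The limit is the same for all starting vectors in a neighborhood of $x^{(0)}$.*

**Proof:** Compute the data of Lemma 4.1, and number the variables so that $x^\circ$ is the first coordinate vector. By Lemma 2.1 and Theorem 3.2, the limit is $x_{\rm TLS}$ exactly when $\Psi$ is true. The promises follow from Lemmas 2.4 and 4.1 and Theorem 3.2. $\square$

The construction also gives a lower bound which needs no assumption from complexity theory.

**Corollary 4.3.** *For every even $N\ge2$ there is an instance of bit size polynomial in $N$, satisfying the promises of Theorem 4.2, on which the iteration converges to $x_{\rm TLS}$ although*

$$\|x^{(k)}-x^*\|\le(3/5)^k\quad\text{and}\quad\phi(x^{(k)})>9\phi(x_{\rm TLS})\qquad\text{for all }k\le4^N,$$

*where $x^*$ is a saddle point.*

**Proof:** Take a true formula with $N$ variables and polynomial length. Then $4^N\le k^*<\infty$. Apply Theorem 3.2 and Lemma 2.4. $\square$

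**Remark 4.1.** PSPACE is closed under complement. Unless NP = PSPACE, therefore, neither success nor failure of the iteration always has a certificate that can be checked in polynomial time. Sufficient conditions are not excluded. For example, the argument at the end of Step 6 shows that $\phi(x^{(0)})<\sigma_n'^2$ guarantees convergence to $x_{\rm TLS}$.

**Remark 4.2.** The global update of [3] places no sign constraint on the weights. Our construction uses this freedom through the weight $-3$ in (2.2). It gives no information about the line search or the convex update of [3].

**Remark 4.3.** Like Theorem 3.3 of [3], these results concern the infinite sequence in exact arithmetic. Some couplings in the data are exponentially small in $N$, as are the distance from the start to the saddle point and the radius of the neighborhood that we prove. A run with an ordinary stopping tolerance would end near the saddle point in both cases.

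## 5. Conclusion

The optimal $p$-dimensional update lets PVD carry out arbitrary polynomial space computations while it minimizes a well-conditioned TLS objective on seven processors. The hypotheses of Guo and Renaut ensure that the exact iteration has a stationary limit. Unless P = PSPACE, no polynomial time test on the data and the starting vector can always tell whether that limit is the TLS solution, although a single singular value decomposition gives the solution itself. We leave open whether the same holds for fewer blocks, for the start $x^{(0)}=0$, or for data with entries of logarithmic bit length.
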